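# Blind Seeding for the Diffusion of Networking Technologies with Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Goldberg and Liu's model of technology diffusion, a node upgrades once it can join a connected component of upgraded nodes whose size meets its threshold. Existing algorithms for choosing early adopters take every threshold as input. We ask how many more early adopters are needed if they must be chosen before the thresholds are drawn.

Let the graph be connected with $n$ nodes, and let the thresholds be independent and uniform on $\{2,\dots,\Theta\}$, where $\Omega(n)\le\Theta\le n$. For each fixed $\epsilon>0$ we give a deterministic polynomial-time algorithm that sees only the graph and $\Theta$, and whose seedset activates $(1-\epsilon)n$ nodes with probability at least $1-\epsilon$. The seedset is at most $O(\log n)$ times larger than the expected optimum for *known* thresholds. This yields an $O(\log n)$-approximation for reaching a fixed fraction $\beta<1$ of the nodes in expectation in Goldberg and Liu's randomized model, whose influence function is not submodular. That ratio is optimal up to a constant unless P = NP. Even with unlimited computation, not knowing the thresholds can cost a factor $\Omega(\log n/\log\log n)$. Finally, for independent thresholds drawn from any fixed continuous distribution (scaled by $n$) with constant density near zero, we determine whether this cost is constant, nearly logarithmic, or polynomial.

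**Keywords.** Approximation algorithms, diffusion processes, random thresholds, connected domination.

## 1 Introduction

Technologies such as secure routing and IPv6 are useful to two parties only when a whole path between them has upgraded. Goldberg and Liu [4] modeled this effect and studied how a regulator should choose a small *seedset* of early adopters. Their algorithm and its successors [2, 9] need the threshold of every node. As Goldberg and Liu point out, however, a regulator can measure the topology but has little hope of collecting the thresholds.

In social networks, the usual response is to treat the thresholds as uniformly random, which makes the expected influence submodular [7]. Goldberg and Liu defined the corresponding version of their problem and showed that its influence function is neither submodular nor supermodular [4, Appendix F]. We know of no approximation algorithm for that version. We give one, and we measure it against a planner who is allowed to see the thresholds.

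**Model.** Let $G(V,E)$ be a connected graph on $n$ nodes. The seeds start out active. A node $v$ *activates*, permanently, once its component in the subgraph induced by $v$ and the active nodes has at least $\theta(v)$ nodes. We write $\mathrm{opt}(G,\theta)$ for the smallest number of seeds that activate all of $V$.

We generate thresholds from independent *clocks* $\xi_v>0$ by setting $\theta(v)=1+\lceil\xi_v\rceil$. In the *uniform model with range* $N\le n-1$, the clocks are uniform on $(0,N)$. For integer $N$ the thresholds are then uniform on $\{2,\dots,N+1\}$, and $N=n-1$ is the randomized model of [4]. We allow real $N$, taken to be rational when it is an input.

Fix $\epsilon\in(0,\frac12]$. A fixed seedset is *$\epsilon$-reliable* if, with probability at least $1-\epsilon$, it produces an active component of at least $(1-\epsilon)n$ nodes. When $N\le(1-\epsilon)n$, such a component goes on to activate the entire graph. Let $\mathrm{blind}_\epsilon(G)$ be the size of the smallest $\epsilon$-reliable seedset. Our question is:

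> *How much larger than $\mathbb E[\mathrm{opt}(G,\theta)]$ can $\mathrm{blind}_\epsilon(G)$ be, and how small a reliable seedset can be found efficiently?*

### 1.1 Our results.

Our benchmark is lower than both quantities, up to a factor of two. Let $k_\epsilon$ be the least $k$ such that, with probability at least $\epsilon$, some $k$ seeds *chosen after seeing $\theta$* produce an active component of at least $\epsilon n$ nodes. Then $k_\epsilon\le\mathrm{blind}_\epsilon(G)$, and Markov's inequality gives $k_\epsilon\le2\,\mathbb E[\mathrm{opt}(G,\theta)]$. Throughout, hidden constants may depend on $\epsilon$ and on other fixed parameters.

**Theorem 1.1 (Main result).** *Fix $\epsilon\in(0,\frac12]$ and consider the uniform model with $\epsilon n\le N\le n-1$. There is a deterministic polynomial-time algorithm that, given only a connected graph $G$ and $N$, returns an $\epsilon$-reliable seedset of size $O(k_\epsilon\log n)$.*

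As in [4], let $f_G(S)$ be the expected number of nodes activated by $S$ when $N=n-1$.

**Corollary 1.2.** *For each fixed $\beta\in(0,1)$, minimizing $|S|$ subject to $f_G(S)\ge\beta n$ admits a polynomial-time $O(\log n)$-approximation on connected graphs.*

**Relationship to earlier work.** For known thresholds with $\ell$ distinct values, on a graph of diameter $r$, Goldberg and Liu obtained the ratio $O(r\ell\log n)$. Könemann, Sadeghian and Sanità [9] improved this to $O(\min\{r,\ell\}\log n)$, and Efsandiari et al. [2] obtained $O(\log\ell)$ on spiders. Those results allow worst-case thresholds, which ours do not. In our model $\ell$ is typically linear in $n$ and $r$ is unrestricted. Theorem 1.1 depends on neither parameter and does not read the thresholds.

We borrow four ideas. Lemma 2.1(b) is the connected activation sequence lemma of [4]. Our subroutine for buying seeds is the greedy profit labeling of Khuller, Purohit and Sarpatwar [8]. Grandoni et al. [5] compared an oblivious set cover with the expected optimum through a union bound over small solutions; Lemma 3.4 is a multi-scale argument of that kind, and the example in Appendix D.2 is in the spirit of their lower bound. Revealing thresholds only as the process meets them is standard in epidemic models (compare [12]).

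**The losses are nearly necessary.** Three barriers hold already for $N=n-1$ (Appendix D).

1. *Computational barrier.* For some $c>0$, it is NP-hard to approximate the smallest $\epsilon$-reliable seedset, or the problem of Corollary 1.2, within $c\log n$.
2. *Information barrier.* Some graphs have $\mathrm{blind}_\epsilon(G)=\Omega(\log n/\log\log n)\cdot\mathbb E[\mathrm{opt}(G,\theta)]$.
3. *The last nodes.* On every graph, a fixed set of $k$ seeds activates *all* nodes with probability at most $ek/n$. This is why reliability asks for $(1-\epsilon)n$ nodes.

**Other distributions.** Suppose that the variables $\xi_v/(n-1)$ are independent with a fixed continuous distribution function $F$ on $[0,1]$. Call $F$ *admissible with slope $\alpha$* if $F(x)=\alpha x$ on some interval $[0,x_0]$ with $x_0>0$. Every histogram (piecewise constant density) is admissible. Let $\Pi(n)$ be the maximum of $\mathrm{blind}_\epsilon(G)/\mathbb E[\mathrm{opt}(G,\theta)]$ over connected $n$-node graphs.

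**Theorem 1.3.** *Let $F$ be admissible with slope $\alpha$, and let $\epsilon>0$ be a sufficiently small constant.*

1. *If $F(x)<x$ for some $x$, then $\Pi(n)=O(1)$.*
2. *If $\alpha\ge1$ and $F(x)\ge\min\{1,\alpha x\}$ for all $x$, then $\Pi(n)=\Omega(\log n/\log\log n)$ and $\Pi(n)=O(\log n)$.*
3. *In every other case, $\Pi(n)=n^{\Omega(1)}$.*

We do not close the $\log\log n$ gap in the second case, and we do not treat ranges $N=o(n)$.

**Organization.** Section 2 replaces the cascade by a simpler growth process. Section 3 presents and analyzes the algorithm. Deferred proofs are in Appendices A–C. The lower bounds and Theorem 1.3 are proved in Appendix D.

## 2 Linearization & a test for reliability

We use the size of the active component as a notion of time. Let $A_t=\{v:\xi_v\le t\}$ be the set of nodes that are *open* at time $t$, and let $\Gamma[X]$ denote $X$ together with its neighbors. A *rooted seedset* is a pair $(S,\rho)$ with $\rho\in S$. Its *cluster* $C_t$ is the component of $\rho$ in $G[S\cup A_t]$.

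**Lemma 2.1.** *(a) If $|C_t|>t$ for all integers $0\le t<T$, then $S$ activates $C_{\lceil T\rceil}$, which has at least $T$ nodes.*

*(b) If $k$ seeds produce an active component of at least $T$ nodes, then some rooted seedset of size at most $2k$ has $|C_t|>t$ for all integers $0\le t<T$.*

**Exploration.** Given $(S,\rho)$, we build a list of nodes and reveal each clock when its node is listed. The list starts with a fixed connected set $P\subseteq S$ containing $\rho$. Unless stated otherwise, $P=\{\rho\}$. The *key* of a seed is $0$, and the key of any other node is its clock. We repeatedly take the listed, unprocessed node of smallest key and *process* it by appending its unlisted neighbors one at a time. All ties are broken by a fixed order.

- **(E1)** Each entry of the list is determined by the clocks of earlier entries. Hence the clocks, read in list order, are independent and uniform.
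- **(E2)** For every $t\ge0$, the nodes of $C_t$ are processed before all other nodes. Hence $\Gamma[C_t]$ is an initial segment of the list.

For (E2), suppose that only nodes of $C_t$ have been processed, but not all of them. By connectivity, some unprocessed node of $C_t$ is listed. So the next node processed has key at most $t$. It lies in $P$ or is adjacent to $C_t$, and therefore belongs to $C_t$.

**Delays.** Let $\tau(v)=\min\{t\ge0:v\in\Gamma[C_t]\}$, and let $\Lambda_M$ be the sum of the $M$ smallest values of $\tau(v)/N$. For an integer *budget* $B\ge1$, put
$$b=\lceil128/\epsilon^4\rceil B,\qquad L=\max\{b,N/B\},\qquad M=\min\{n,\lceil N+L\rceil\}.$$

**Lemma 2.2.** *Assume $\epsilon n\le N\le n-1$, and that either $N+L\le n$ or $L=b$. If $S$ contains a connected set $P\ni\rho$ of $b$ nodes and $\mathbb E[\Lambda_M]\le6B$, then $S$ is $\epsilon$-reliable.*

Both lemmas are proved in Appendix A. The intuition for the second is that a cluster whose neighborhood has $N$ nodes gains about one node per unit of time, which just sustains the cascade. The $L$ additional neighbors and the $b$ seeds absorb fluctuations. The seeds also compensate for nodes that open before the cluster reaches them.

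## 3 Seeding algorithm.

Two natural approaches fail.

**Approach 1: Dominate about $N$ nodes with a connected seedset.** This can be too expensive by a polynomial factor. Let $N=n-1$, let a hub be adjacent to all but $n^{0.9}$ nodes, and give each remaining node about $n^{0.1}$ private neighbors among those of the hub. Dominating half of the remaining nodes takes $\Omega(n^{0.9})$ seeds. Yet each of them soon has an open neighbor, and Lemma 2.2 shows that $O(n^{0.8})$ seeds suffice.

**Approach 2: Solve a sampled instance.** The solution may exploit accidents of the sample. By the information barrier, it can be much smaller than every reliable seedset.

**Approach 3: Buy or wait.** We grow a set $Y$ of nodes with small expected delay. At each step we either buy seeds or rely on nodes of $Y$ to open, whichever is cheaper.

Call $Q\subseteq V$ *anchored* if every component of $G[Q]$ contains a node of $Y$. Its *gain* is $|\Gamma[Q]\setminus Y|$. The following adaptation of [8] is proved in Appendix B.

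**Lemma 3.1.** *Given $Y\ne\emptyset$ and $q>0$, a polynomial-time algorithm returns either nothing or an anchored set of gain at least $q$. If some anchored $Q^*$ has gain at least $2q$, it returns a set of size at most $6|Q^*|$.*

We may assume that $\epsilon$ is rational. Set $\delta=\epsilon^2/200$ and $\eta=\delta^2/4000$. Write $d(v)$ for the number of neighbors of $v$ in $Y$. Given $Y$ and a number $z$, up to three *moves* are available.

- **Buy.** If Lemma 3.1 with $q=\eta z$ returns $Q$, add $Q$ to $S$ and $\Gamma[Q]$ to $Y$. The cost is $|Q|$.
- **Wait.** Let $h\ge1$ be the largest integer, if one exists, such that at least $\eta z$ nodes outside $Y$ have $d(v)\ge h$. Add these nodes to $Y$. The cost is $z/h$.
- **Finish.** This requires that no node of $Y$ has more than $z$ neighbors outside $Y$, and that $\sum_{v\notin Y}\min\{1,p\,d(v)\}\ge16z$ for some $p\in(0,1]$. The cost is $pz$ for the least such $p$.

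```
Grow(ρ, B)
1  S ← any connected set of b nodes containing ρ;  Y ← {ρ}
2  while |Y| < N + L
3      z ← max{N − |Y|, L}
4      if z = b
5          while |Y| < M: pick y ∈ Y with a neighbor outside Y,
                          add y to S and Γ[{y}] to Y
6          return S
7      if no move is available, fail
8      make the cheapest available move; if it is Finish, return S
9  return S
```

A run is *accepted* if it does not fail and its moves cost at most $B$ in total. The algorithm tries every $\rho$ and every $B$ with $b\le n$. It outputs the smallest accepted seedset, or $V$ if there is none. Each move enlarges $Y$ or ends the run, so this takes polynomial time.

**Proposition 3.2.** *An accepted run returns an $\epsilon$-reliable seedset of size at most $5b$.*

**Proposition 3.3.** *There is a budget $B=O(k_\epsilon\log n)$ such that either $b>n$, or the run with budget $B$ is accepted for some $\rho$.*

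These propositions imply Theorem 1.1, because when $b>n$ even $V$ is small enough.

### 3.1 Why accepted runs are reliable

*Proof of Proposition 3.2.* Line 5 adds at most $2b+1$ seeds, so $|S|\le b+B+2b+1\le5b$. If the run ends at line 6, then $L=b$. If it ends with Finish, then $n\ge|Y|+16z\ge N+L$. If it ends at line 9, then again $n\ge N+L$. By Lemma 2.2, it remains to show that $\mathbb E[\Lambda_M]\le6B$ for the final set $S$.

Delays are nondecreasing in the clocks. We may therefore replace the clocks by exponential variables of mean $N$, which are stochastically larger. View these as the first *rings* of independent Poisson processes of rate $1/N$.

Let $D=\max_{y\in Y}\mathbb E[\tau(y)]$, which is initially $0$. Suppose that $\sigma$ is a stopping time and that $y\in Y$, chosen at time $\sigma$, has already rung. Let $\tau'$ be the delays computed from the rings after $\sigma$, with time restarted at $\sigma$. At time $\sigma+\tau'(y)$ the node $y$ is in the cluster. By the strong Markov property, a neighbor $v$ of $y$ chosen at time $\sigma$ satisfies
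$$\mathbb E[\tau(v)]\le\mathbb E[\sigma]+D.\tag{1}$$

We show that a move of cost $m$ gives its new nodes expected delay at most $D+2Nm/z$.

*Buy, and line 5.* Each component of $Q$ consists of seeds and contains some $y\in Y$, so it joins the cluster by time $\tau(y)$. Thus $D$ does not increase.

*Wait.* For a new node $v$, let $\sigma$ be the first ring among its neighbors in $Y$. Then $\mathbb E[\sigma]\le N/h=Nm/z$, and (1) applies.

*Finish.* Let $Z$ count the nodes outside $Y$ with a neighbor in $Y$ that rings during a given window of length $pN$. Since $1-e^{-x}\ge\frac12\min\{1,x\}$, we have $\mathbb EZ\ge8z$. Let $Z_y$ be the same count with $y$ silenced. Then $0\le Z-Z_y\le z$ and $\sum_y(Z-Z_y)\le Z$. The Efron–Stein inequality gives
$$\operatorname{Var}Z\le\sum_y\mathbb E(Z-Z_y)^2\le z\,\mathbb EZ.$$
By Chebyshev's inequality, $Z\ge3z$ with probability at least $\frac12$. Disjoint windows are independent. So the first time $\sigma$ at which at least $3z$ outside nodes have a neighbor in $Y$ that has rung satisfies $\mathbb E[\sigma]\le2pN=2Nm/z$. Since $M-|Y|\le2z+1\le3z$, for the analysis we can fill $Y$ up to size $M$ with such nodes and apply (1).

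Now consider the first $M$ nodes to enter $Y$. A move affects the delay bounds of at most $\max\{0,M-|Y|\}\le3z$ of them, and raises each bound by at most $2Nm/z$. It therefore contributes at most $6m$ to $\mathbb E[\Lambda_M]$. The costs sum to at most $B$. ∎

### 3.2 Why some run is accepted

Write $k=k_\epsilon$ and $\kappa=2k+1$. The open nodes of $Y$ alone cannot sustain a cascade, so a planner who sees the thresholds must collect open nodes outside $Y$. When all our moves are expensive, that planner's cluster examines few nodes outside $Y$, and unusually many of them must be open. The next lemma bounds the total amount of such luck over all time scales at once. A separate bound for each scale would lose a second logarithm.

#### 3.2.1 The limits of hindsight

**Lemma 3.4 (Luck lemma).** *Fix finitely many sets $Y_i\subseteq V$, numbers $g_i\ge0$, and times $t_i\in(0,N]$ with $t_{i+1}\ge2t_i$. In the exploration of a rooted seedset, let $X_i$ count the nodes of $A_{t_i}$ among the first $\lfloor g_i\rfloor$ listed nodes outside $Y_i$ (among all of them, if there are fewer). With probability at least $1-1/n$, every rooted seedset of size at most $\kappa$ satisfies*
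$$\sum_iX_i\le5\sum_i\frac{g_it_i}N+5\kappa\ln n.$$

*Proof.* Fix the rooted seedset. When $v$ is listed, let $I$ be the set of indices $i$ for which $v$ is among the first $\lfloor g_i\rfloor$ nodes outside $Y_i$. By (E1), $I$ is known before $\xi_v$ is revealed. The node contributes $\zeta=|\{i\in I:\xi_v\le t_i\}|$ to the sum. Put $p=\sum_{i\in I}t_i/N$. Because the times at least double, conditionally on the past we have $\Pr[\zeta\ge l]\le2^{1-l}p$. Hence, with the same conditioning,
$$\mathbb E\big[(3/2)^\zeta\big]=1+\sum_{l\ge1}\tfrac12(3/2)^{l-1}\Pr[\zeta\ge l]\le1+2p\le e^{2p}.$$
Each index $i$ belongs to $I$ at most $g_i$ times. The resulting supermartingale gives
$$\mathbb E\big[(3/2)^{\sum_iX_i}\big]\le\exp\Big(2\sum_ig_it_i/N\Big).$$
The random variable exceeds $n^{\kappa+1}$ times this bound with probability at most $n^{-\kappa-1}$. There are at most $n^\kappa$ rooted seedsets. Take a union bound and use $\ln(3/2)>2/5$. ∎

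The lemma also lets us choose the root in advance. Put $t_0=\lceil12\kappa\ln n\rceil$.

**Lemma 3.5.** *Suppose $t_0<\epsilon n$ and $n\ge1/\delta$. For some node $\rho$, the following event $\mathcal E$ has probability at least $10\delta$: there is a rooted seedset $(S^*,\rho^*)$ of size at most $2k$ whose clusters satisfy $|C^*_t|>t$ for all integers $0\le t<\epsilon n$, and $\rho\in\Gamma[C^*_{t_0}]$.*

*Proof.* By Lemma 2.1(b), a rooted seedset with the first property exists with probability at least $\epsilon$. Apply Lemma 3.4 with the single set $\emptyset$, the number $N/10$, and the time $t_0$. Suppose both events hold. If $|\Gamma[C^*_{t_0}]|\le N/10$, then (E2) gives
$$|C^*_{t_0}|\le2k+t_0/2+5\kappa\ln n\le t_0,$$
a contradiction. So with probability at least $\epsilon-1/n\ge\epsilon/2$, at least $\epsilon n/10$ nodes qualify as $\rho$. By averaging, some node qualifies with probability at least $\epsilon^2/20=10\delta$. ∎

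#### 3.2.2 What an expensive move implies

In the next two lemmas, $(Y,z)$ is a state at line 7. Thus $|Y|<N+L$ and $B\le b<z\le N$, and $z$ equals either $N-|Y|$ or $N/B$. The state does not depend on the clocks.

**Lemma 3.6 (Stalling).** *Let $1\le a\le\delta B/500$ be an integer, and let $t=\lceil8aN/(\delta z)\rceil$. With probability at least $1-\delta$, some integer $0\le s\le t$ has $|A_s\cap Y|\le s-2a$.*

The proof is a martingale estimate and appears in Appendix B.

**Lemma 3.7.** *Suppose that every available move costs at least $m$, where $7\le m\le\infty$.*

*(a) Every anchored set of size less than $m/6$ has gain less than $2\eta z$.*

*(b) If $0<p\le\eta$ and $pz<\eta m$, then $\mathbb E\,|\Gamma[A_{pN}\cap Y]\setminus Y|\le17\eta z$.*

*Proof.* Part (a) follows from Lemma 3.1. Applied to singletons, it shows that no node of $Y$ has more than $z$ neighbors outside $Y$.

For (b), put $p'=p/\eta$, so that $p'\le1$ and $p'z<m$. Fewer than $\eta z$ outside nodes have $d(v)\ge1/p'$, since otherwise Wait would cost less than $m$. Also $\sum_{v\notin Y}\min\{1,p'd(v)\}<16z$, since otherwise Finish would cost less than $m$. A node with $d(v)<1/p'$ has a neighbor in $A_{pN}\cap Y$ with probability at most $p\,d(v)=\eta\min\{1,p'd(v)\}$. The expectation is therefore at most $\eta z+16\eta z$. ∎

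#### 3.2.3 Adding up the costs

*Proof of Proposition 3.3.* Let $K=\lceil c_0\kappa\ln n\rceil$ and $B=\lceil2K/\eta^2\rceil$. The constant $c_0\ge12$ is chosen at the end, and no hidden constant below depends on it. Assume $b\le n$. Then $t_0\le B<\epsilon n$ and $n\ge1/\delta$, so we may take $\rho$ from Lemma 3.5.

Let $(Y_j,z_j)$, for $j=1,\dots,J$, be the states at line 7. We call these *rounds*. Let $m_j$ be the cost of the cheapest move in round $j$, with $m_J=\infty$ if the run fails. Every round except the last adds at least $\eta z_j$ nodes to $Y$. Moreover, $|Y_J|-|Y_i|<N+L-|Y_i|\le2z_i$ and $z_J\le z_i$. Hence
$$\sum_{j\ge i}z_j\le3z_i/\eta.\tag{2}$$
These tail sums shrink by a factor $1-\eta/3$ in each round, so $J=O(\log n)$. Define
$$a_j=\min\{\lfloor\eta^2m_j\rfloor,K\},\qquad t_j=\Big\lceil\frac{8a_jN}{\delta z_j}\Big\rceil\le\frac{9a_jN}{\delta z_j}.$$
We will prove that
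$$\sum_ja_j=O(\kappa\log n).\tag{3}$$
This suffices. For large enough $c_0$ we then have $\sum_ja_j<K$ and $J\le K$. No $a_j$ equals $K$, so every $m_j$ is finite, and $\sum_jm_j\le(\sum_ja_j+J)/\eta^2\le B$.

**Step 1. Select rounds whose times double.** Call round $j$ *minor* if $a_j<\kappa$ or $t_j<t_0$. In the second case $a_j\le t_0z_j/N$. By (2), the minor rounds contribute at most $\kappa J+3t_0/\eta=O(\kappa\log n)$ to (3).

Scan the other rounds in order. Select the first, and then each round whose time is at least twice that of the last selected round. If $j$ is skipped and $i$ is the last round selected before it, then $t_j<2t_i$, so $a_j\le3a_iz_j/z_i$. Let $a^*$ be the sum of $a_j$ over the selected rounds. By (2), the rounds that are not minor contribute at most $9a^*/\eta$. It remains to bound $a^*$.

**Step 2. Fix an outcome of the clocks.** Let $j$ be selected, and put $p=t_j/N$. Our choice of constants gives
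$$a_j\le\frac{\delta B}{500},\qquad m_j\ge\frac{a_j}{\eta^2}>24a_j,\qquad p\le\frac{9K}{\delta B}\le\eta,\qquad pz_j\le\frac{9a_j}{\delta}<\eta m_j.$$
Thus Lemmas 3.6 and 3.7 apply, and $t_j<\epsilon n$. Call $j$ *good* if

- (i) $|A_s\cap Y_j|\le s-2a_j$ for some integer $0\le s\le t_j$, and
- (ii) $|\Gamma[A_{t_j}\cap Y_j]\setminus Y_j|\le17\eta z_j/\delta$.

Each condition fails with probability at most $\delta$. By Markov's inequality, with probability at least $1-4\delta$ the good rounds account for at least half of $a^*$. Apply Lemma 3.4 to the selected rounds with $g_j=19\eta z_j/\delta$. Since $10\delta>4\delta+1/n$, some outcome satisfies the event $\mathcal E$, the conclusion of Lemma 3.4, and the statement about good rounds. Fix that outcome, and explore the rooted seedset $(S^*\cup\{\rho\},\rho)$, whose clusters we denote by $C_t$.

**Step 3. Every good round has $X_j\ge a_j$.** Drop the index $j$, and take $s$ from (i). The cluster $C^*_s$ has more than $s$ nodes. At most $2k$ are seeds and at most $s-2a$ lie in $A_s\cap Y$. Since $a>2k$, at least $a$ of them lie in $A_s\setminus Y$. Because $t\ge t_0$, we have $\rho\in\Gamma[C^*_t]$, and so $C^*_s\subseteq C^*_t\subseteq C_t$. Thus $C_t$ contains at least $a$ nodes of $A_t\setminus Y$.

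Pause the exploration when the $a$-th node of $A_t\setminus Y$ is listed. Let $U$ be the set of nodes processed so far, including the current one. It is connected, it contains $\rho\in Y$, and by (E2) it lies in $C_t$. The set $U'=U\setminus(A_t\cap Y)$ consists of seeds and listed nodes of $A_t\setminus Y$, so $|U'|\le\kappa+a\le2a$.

Each component of $G[U']$ contains $\rho$ or has a neighbor in $A_t\cap Y$. Adding at most one such neighbor per component gives an anchored set $Q\supseteq U'$ with $|Q|\le4a<m/6$. Every listed node belongs to $\Gamma[Q]\cup\Gamma[A_t\cap Y]$. By Lemma 3.7(a) and (ii), at most $2\eta z+17\eta z/\delta\le g$ listed nodes lie outside $Y$. Hence $X\ge a$.

**Step 4. Conclude.** For each selected round, $5g_jt_j/N\le855\,\eta a_j/\delta^2\le a_j/4$. Lemma 3.4 now gives
$$a^*/2\le\sum_jX_j\le a^*/4+5\kappa\ln n.$$
So $a^*\le20\kappa\ln n$, which proves (3). ∎

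## A Missing proofs for Section 2

### A.1 Proof of Lemma 2.1

(a) The cluster $C_0$ consists of seeds. If $C_t$ is active and has at least $t+1$ nodes, then every node of $A_{t+1}$ adjacent to its active component activates. Hence $C_{t+1}$ activates, and we conclude by induction.

(b) We recall the argument of [4, Lemma 2.1]. In an ordering of nodes, call a node *early* if its position is less than its threshold. Activate nodes one at a time, seeds included. We claim that every active component with $s$ seeds has an ordering with connected prefixes and at most $2s-1$ early nodes.

Suppose that $u$ activates and joins components $K_1,\dots,K_q$, where $K_1$ is the largest and $K_i$ has $s_i\ge1$ seeds. If $q=0$, then $u$ is a seed and the claim holds. If $q=1$, append $u$ to the ordering; it is early only if it is a seed. If $q\ge2$, list $K_1$ in its order, then $u$, then the rest in any order that keeps prefixes connected. A nonseed of $K_i$ with $i\ge2$ has threshold at most $|K_i|\le|K_1|$, so it is not early. The number of early nodes is at most $(2s_1-1)+1+s_2+\dots+s_q\le2s-1$.

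For the given component, let $S$ be its early nodes, rooted at its first node. That node is early because $\theta\ge2$. Each of the first $t+1$ nodes lies in $S\cup A_t$, so $|C_t|>t$. ∎

### A.2 Proof of Lemma 2.2

Explore from $P$, and let $v_1,v_2,\dots$ be the list. By (E2), the delays $\tau(v_i)$ are nondecreasing. For $i>b$, the delay $\tau(v_i)$ equals the largest key among the nodes processed up to the listing of $v_i$, including the current one. It is therefore known before $\xi_{v_i}$ is revealed.

For $b<i\le M$, call $v_i$ *late* if $\xi_{v_i}<\tau(v_i)$. By (E1), the expected number of late nodes is $\mathbb E[\Lambda_M]\le6B$. So with probability at least $1-\epsilon/2$ there are at most $12B/\epsilon$ of them. Let $X_t$ count the indices $b<i\le M$ with $\xi_{v_i}\le t$. Each counted node that is not late belongs to $C_t$. On the event above,
$$|C_t|\ge b+X_t-12B/\epsilon\qquad\text{for all }t.$$

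Put $T=\min\{N,(1-\epsilon)n\}$. For $0\le t<T$, define
$$\mu_t=b+\mathbb EX_t-t=b(1-t/N)+(M-N)t/N.$$
If $M\ge N+L$, then $\mu_t\ge\max\{b,t/B\}$. Otherwise $M=n$ and $b=L\ge N/B$, and
$$\mu_t\ge b(1-t/N)+\tfrac bn(n-N)t/N=b(1-t/n)\ge\epsilon b.$$
In both cases, $\mu_t\ge\epsilon\max\{b,t/B\}$.

By (E1), $(X_t-\mathbb EX_t)/(1-t/N)$ is a martingale. Apply Kolmogorov's inequality on $[0,N/2]$, use the symmetry $t\mapsto N-t$ on the other half, and recall that $M/N\le1/\epsilon$. For all $s,x>0$ this gives
$$\Pr\Big[\sup_{t\le\min\{s,N\}}|X_t-\mathbb EX_t|\ge x\Big]\le\frac{4s}{\epsilon x^2}.$$
Take $s=2^{i+1}bB$ and $x=\epsilon2^ib/2$ for $i=0,1,\dots$. The probabilities sum to at most $64B/(\epsilon^3b)\le\epsilon/2$. Outside these events, $X_t\ge\mathbb EX_t-\mu_t/2$ for all $t<T$.

With probability at least $1-\epsilon$, we thus have $|C_t|-t\ge\epsilon b/2-12B/\epsilon>0$ for all $t<T$. By Lemma 2.1(a), $C_{\lceil T\rceil}$ activates. It equals $V$ if $T=N$, and otherwise has at least $(1-\epsilon)n$ nodes. ∎

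## B Missing proofs for Section 3

### B.1 Proof of Lemma 3.1

In the quota Steiner tree problem we are given nonnegative integer edge costs and node profits, and we seek a cheapest tree whose profit meets a given quota. It has a polynomial-time 2-approximation [3, 6]; see [8, Theorem 2.1].

Cover $V\setminus Y$ greedily by closed neighborhoods. Give each chosen node a profit equal to the number of nodes it newly covers, and give the other nodes profit $0$. The gain of any set is at least its profit.

Let $X=\Gamma[Q^*]\setminus Y$. Let $Q'$ consist of the first $|Q^*|$ greedy choices that newly cover a node of $X$, or all such choices if there are fewer. If they newly cover at least half of $X$, their profit is at least $|X|/2$. Otherwise there are $|Q^*|$ of them, and more than half of $X$ was uncovered when each was chosen. Some node of $Q^*$ then offered at least $|X|/(2|Q^*|)$ new nodes, so each choice has at least that profit. Either way, $Q'$ has profit at least $q$. Each node of $Q'$ is within distance two of $Q^*$, so $Q'$ lies in an anchored set of size at most $3|Q^*|$.

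Add a new node of profit $n+1$ adjacent to all of $Y$. Use unit edge costs and the quota $n+1+\lceil q\rceil$. Every feasible tree contains the new node. Its other nodes form an anchored set of profit at least $q$, whose size is the cost of the tree. Conversely, every such anchored set yields a feasible tree. The 2-approximation therefore returns a set of size at most $6|Q^*|$. If the quota is infeasible, we return nothing. ∎

### B.2 Proof of Lemma 3.6 (Stalling)

Note that $t\le9aN/(\delta z)\le N/2$ and $2a\le z/2$. Let $W_s=2a+|A_s\cap Y|-s$, and stop the process when it reaches $0$. Condition on the history up to an integer $s<t$ at which it has not stopped. The next increment is $\Delta=\mathrm{Bin}(u,q)-1$, where $q=1/(N-s)\le\frac12$ and $u=|Y\setminus A_s|\le|Y|-s+2a$. Hence
$$\mathbb E\Delta\le\frac{|Y|-N+2a}{N-s}.$$
If $z=N-|Y|$, this is at most $-z/(2N)$. If $z=L=N/B$, it is at most $3z/N=3/B$. In both cases $uq\le2$, so $\Pr[\Delta=-1]=(1-q)^u\ge4^{-uq}\ge1/16$.

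Set $\gamma=\delta/(4a)\ge125/B$ and $\lambda=\gamma z/(2N)$. Using $e^{-x}\ge1-x$ and $e^\gamma\ge1+\gamma+\gamma^2/2$, we obtain in both cases
$$\mathbb E\,e^{-\gamma\Delta}\ge1-\gamma\,\mathbb E\Delta+\gamma^2/32\ge1+\lambda.$$
So the stopped process $e^{-\gamma W_s}(1+\lambda)^{-s}$ is a submartingale up to time $t$. Since $t\ge1/\lambda$, we have $(1+\lambda)^t\ge2$. If $\pi$ is the probability of not stopping by time $t$, optional stopping gives $e^{-2a\gamma}\le(1-\pi)+\pi/2$. Thus $\pi\le4a\gamma=\delta$. ∎

## C Proof of Corollary 1.2

Run the algorithm with $\epsilon=\min\{\beta/10,(1-\beta)/2\}$. Its output has influence at least $(1-\epsilon)^2n\ge\beta n$. Let $S$ be an optimal solution. If $|S|\ge\beta n/4$, any feasible output is a constant-factor approximation, so assume otherwise.

With probability at least $\beta/2$, the set $S$ activates at least $\beta n/2$ nodes, of which more than $\beta n/4$ are nonseeds. With probability $1-o(1)$, at most $\beta n/5$ nodes have threshold at most $\epsilon n$. When both events hold, some activated nonseed has threshold above $\epsilon n$, and its component has more than $\epsilon n$ nodes. Hence $k_\epsilon\le|S|$ for large $n$. ∎

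## D Lower bounds

The first two barriers share a construction. Let $F$ be admissible with slope $\alpha\ge1$, and put $N=(n-1)/\alpha$. The model of [4] is the case $F(x)=x$.

**The problem instance.** Take a set system in which every element lies in at least one and at most $d$ sets, and an integer $w\ge1$. A *copy* has one node per set and a *block* of $w$ nodes per element. Each block is completely joined to the sets containing its element. Assume that $d\to\infty$, that $d\le n^{0.1}$, and that a copy has at most $n^{0.1}$ nodes.

Take $m=\lceil n^{0.7}\rceil$ copies and join all set nodes to a hub $\rho$. Attach leaves to $\rho$ until there are $\lceil N\rceil+1$ nodes, and call these nodes the *core*. Any remaining nodes form a path hanging from $\rho$. A seedset *misses* a block if it contains neither a node of the block nor a neighbor of one.

**Lemma D.1.** *If a fixed seedset $S$ misses $x$ blocks and $xw/d\ge6|S|+9n^{0.6}$, then with probability $1-o(1)$ at most $N/d=o(n)$ nodes activate.*

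*Proof.* Let $t=\lfloor N/d\rfloor$. Each node is open at time $t$ with probability $p=t/N=(1-o(1))/d$. Call an open node of a missed block *stranded* if it has no open neighbor. The expected number of stranded nodes is at least $xwp(1-p)^d\ge xw/(3d)$. The copies are independent, so the variance is at most $mn^{0.2}$.

Let $Z$ consist of $S$, the open core nodes that are not stranded, and the path nodes in runs of open nodes adjacent to $S\cup\{\rho\}$. The last group has expected size at most $2(|S|+1)p/(1-p)=o(|S|+1)$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,
$$|Z|\le2|S|+t-xw/(3d)+3n^{0.6}\le t.$$
The first node outside $Z$ to activate would then have to be open and have a neighbor in $Z$. There is no such node. ∎

### D.1 Computational barrier

For some $c>0$, it is NP-hard to approximate Set Cover within $c\ln\nu$, where $\nu$ is the number of elements plus sets [11]. Given such an instance with optimum $k_0$, use the construction with $n=\nu^{20}$, $N=n-1$ and $d=w=\nu$.

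Let $B=\lceil\sqrt n\rceil$, so that $L=b$. Seed the hub, $b-1$ leaves, and an optimal cover in every copy. All delays are zero. By Lemma 2.2 this seedset is $\epsilon$-reliable, and its size is at most $2mk_0$ for large $\nu$.

Conversely, by Lemma D.1 a reliable seedset $S$ misses fewer than $6|S|+9n^{0.6}$ blocks. Take the sets in $S$, one set for each block that contains a seed, and one for each missed block. This covers all $m$ copies with at most $7|S|+9n^{0.6}$ sets. Any such cover has at least $m\ge n^{0.7}$ sets, so this bound is at most $8|S|$ for large $\nu$. Some copy is then covered by at most $8|S|/m$ sets.

An approximation ratio $\phi$ for reliable seedsets therefore gives the ratio $16\phi$ for Set Cover. The same argument applies to the constraint $f_G(S)\ge\beta n$, with $\epsilon=(1-\beta)/2$ in the first step. ∎

### D.2 Information barrier

Assume that $F(x)\ge\min\{1,\alpha x\}$ for all $x$. Let $h=\lfloor\ln n/(30\ln\ln n)\rfloor$. Use the system of all $h$-subsets of $h^2$ elements, with $d=\binom{h^2-1}{h-1}$ and $w=\lceil d/h\rceil$. For large $n$, a copy has at most $3h^{2h}\le n^{0.1}$ nodes.

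**Blind seedsets.** A seed lies in or next to at most $h$ blocks. If $|S|\le mh/20$, then $S$ misses $x\ge0.95\,mh^2$ blocks, and $xw/d\ge0.95\,mh\ge6|S|+9n^{0.6}$. By Lemma D.1, $\mathrm{blind}_\epsilon(G)>mh/20$.

**Seedsets chosen in hindsight.** Call a block *urgent* if the smallest clock among its nodes and its neighbors belongs to the block. This has probability $w/(w+d)\le2/h$. Seed $\rho$, and cover the urgent blocks of each copy, $h$ at a time. This uses at most three seeds per copy in expectation. Now at every time $t$, every open core node lies in $C_t$.

Let $D$ be one plus the maximum of $t-|A_t\cap\text{core}|$ over integers $0\le t<N$. The expected number of open core nodes is at least $t$. By [1], the counting function of at most $n$ independent identically distributed samples has expected maximum deviation $O(\sqrt n)$ from its mean. Hence $\mathbb ED=O(\sqrt n)$.

Seed the $D$ core nodes with the largest clocks, and connect each to $\rho$ with at most one more seed. Then for all integers $0\le t<N$,
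$$|C_t|\ge\min\{\lceil N\rceil+1,\;|A_t\cap\text{core}|+D\}>t.$$
All clocks are at most $N$, so Lemma 2.1(a) shows that every node activates. Thus $\mathbb E[\mathrm{opt}(G,\theta)]=O(m)$, and the ratio is $\Omega(h)$. ∎

### D.3 The last nodes

Let $N=n-1$, and fix $k<n$ seeds. If all nodes activate, then the $i$-th smallest value of $\lceil\xi_v\rceil$ among the nonseeds is at most $k+i-1$ for every $i$. The sequences of $n-k$ positive integers with this property are parking functions, and there are $kn^{n-k-1}$ of them [10]. The probability is therefore at most $kn^{n-k-1}/(n-1)^{n-k}\le ek/n$. ∎

### D.4 Proof of Theorem 1.3

**Case 1.** Each of the first $\lfloor x(n-1)\rfloor$ active nodes is a seed or has clock at most $x(n-1)$. Hence $\mathbb E[\mathrm{opt}(G,\theta)]\ge(x-F(x))n-2$, while $\mathrm{blind}_\epsilon(G)\le n$.

**Case 2.** The lower bound is in Appendix D.2. For the upper bound, let $\epsilon\le x_0/2$ and $N=(n-1)/\alpha$. Then $N\ge\epsilon n$, because $\alpha x_0\le1$. The quantile coupling gives uniform clocks $\xi'_v$ with range $N$ such that $\xi_v\le\xi'_v$, with equality whenever $\xi_v<x_0(n-1)$. A seedset that is reliable for $\xi'$ is thus reliable for $\xi$.

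In a cascade under $\xi$, consider the first activation that creates a component of at least $\epsilon n$ nodes. All nonseeds activated earlier have clocks below $\epsilon n\le x_0(n-1)$. So one additional seed reproduces this component under $\xi'$. The benchmark $k_\epsilon$ for $\xi'$ is therefore at most $2\,\mathbb E[\mathrm{opt}(G,\theta)]+1$, and Theorem 1.1 applies.

**Case 3.** Here $F(x)\ge x$ for all $x$, and $F(x_1)<\min\{1,\alpha x_1\}$ for some $x_1$. Necessarily $x_0<x_1<1$. Assume $\epsilon\le1-x_1$, and choose $\beta$ with $1/\alpha<\beta<x_1/F(x_1)\le1$. For $i=0,1$, put $q_i=1-F(x_i)\in(0,1)$ and $s_i=x_i(n-1)$.

*The problem instance.* Take $\lceil1/\beta\rceil+1$ stars. Join consecutive centers by a *corridor* of $\lceil n^{0.9}\rceil$ layers, each with $w=\lceil\ln n/(2\ln(1/q_1))\rceil$ nodes. Consecutive layers are completely joined, and each end layer is joined to its center. The first star has $\lfloor\beta n\rfloor$ leaves. The other stars share the remaining nodes evenly, so for large $n$ each has fewer than $\beta n$ leaves. Our choice of $w$ gives $q_1^w\ge q_1n^{-1/2}$, and $q_0^w\le n^{-c}$ for some $c>0$.

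*Blind seedsets.* Fix at most $n^{0.9}/2$ seeds. With probability $1-o(1)$, each corridor has two layers that contain no seed and no node of $A_{s_1}$, and each star has at most $(\beta F(x_1)+o(1))n$ nodes in $A_{s_1}$. A connected set made of seeds, nodes of $A_{s_1}$, and at most one other node then meets at most one star. Its size is at most $(\beta F(x_1)+o(1))n<s_1$. So no nonseed outside $A_{s_1}$ can be the first such node to activate, and every active component has fewer than $s_1<(1-\epsilon)n$ nodes. Hence $\mathrm{blind}_\epsilon(G)>n^{0.9}/2$.

*Seedsets chosen in hindsight.* Seed the centers, and one node in each layer that is disjoint from $A_{s_0}$. This uses $O(1+n^{0.9-c})$ seeds in expectation. Root the seedset at the first center. For $t\ge s_0$ the cluster contains all seeds and all of $A_t$, and $\mathbb E|A_t|\ge t$ for $t\le n-1$. For $t<s_0$ it contains the open leaves of the first star, whose expected number is at least $t$ for large $n$ because $\alpha\beta>1$.

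Let $D$ be one plus the largest amount by which these counts fall short of $t$, over integer times. As in Appendix D.2, $\mathbb ED=O(\sqrt n)$. Also seed the $D$ nodes with the largest clocks in the graph, and the $D$ leaves with the largest clocks in the first star (all its leaves, if there are fewer). Then $|C_t|>t$ for all integers $0\le t<n-1$, so every node activates. Thus $\mathbb E[\mathrm{opt}(G,\theta)]=O(\sqrt n+n^{0.9-c})$, and $\Pi(n)=n^{\Omega(1)}$. ∎
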